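# A ONE-INEQUALITY PROOF OF THE CONVERGENCE RATE OF A PRECONDITIONED SUBSPACE EIGENSOLVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Oliveira's bounds on the convergence rate of the Generalized Davidson method, for a symmetric positive definite matrix $A$ and a fixed symmetric positive definite preconditioner $M$. A single descent inequality yields both convergence and the rate. For the unrestarted method in exact arithmetic, the limit is the smallest eigenvalue for every starting vector, provided that the subspace is also enlarged when a residual vanishes. If the method is halted at a zero residual instead, the rate estimate is unchanged, and we show that the limit is the smallest eigenvalue for almost every pair of starting vector and preconditioner.

KEYWORDS: eigenvalue problems, preconditioning, Generalized Davidson, convergence rate

AMS CLASSIFICATIONS: 65F15

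## 1. Introduction

The Generalized Davidson (GD) method approximates the smallest eigenvalue $\lambda_1$ of $A$ on subspaces built from preconditioned residuals. Oliveira [6, Theorems 3.1 and 4.1] bounded its asymptotic convergence factor for a fixed preconditioner $M$. Her final bound involves only $\kappa_2(MA)$ and $1-\lambda_1/\lambda_2$, where $\lambda_2$ is the second distinct eigenvalue. It therefore explains the grid-independent rates obtained with multigrid preconditioners.

The proofs known to us treat convergence and its rate separately. In [6], convergence is quoted from Crouzeix, Philippe and Sadkane [4]. The rate is then found by splitting the iterate along an eigenvector and expanding the Rayleigh quotient.

The closest other result is Samokish's estimate for preconditioned steepest descent [10], proved in non-asymptotic form by Ovtchinnikov [8, Theorem 2.1]. Cai, Bai, Pask and Sukumar [3, Section 3] extend that argument, and we follow their account of it. Convergence comes from a lower bound on the decrease of the Ritz value, found by solving a $2\times2$ eigenproblem. That bound is too weak to give the rate. A second argument therefore estimates the numerator and denominator of a Rayleigh quotient, under a smallness condition on the error.

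Non-asymptotic estimates for GD itself are given in [7]. The sharp bounds for gradient iterations in [1, 5] say more than is needed here, and their proofs reduce the problem to low-dimensional invariant subspaces.

Our observation is that the second argument can be dropped if the first is carried out in the right norm. Scale $M$ suitably and put

$$B=A-\lambda_1I,\qquad N=2M-MBM. \tag{1.1}$$

Expanding one square shows that the Ritz values $\widehat\lambda_k$, unit Ritz vectors $u_k$ and residuals $r_k$ satisfy

$$r_k^TNr_k\le(1-2u_k^TMr_k)\,(\widehat\lambda_k-\widehat\lambda_{k+1}). \tag{1.2}$$

Convergence follows because $N$ is positive definite. The rate follows because $BNB\ge(1-\sigma^2)B$, where $\sigma$ is exactly the constant of [6]. No series expansion, $2\times2$ eigenproblem, smallness condition or outside convergence theorem is needed, and $\lambda_1$ may be multiple.

The ingredients are classical. Our trial vector is the one used in [3, 6, 8]. The matrix $N$, for which $I-NB=(I-MB)^2$, is the symmetrized preconditioner familiar from multigrid theory [11]. Comparing a squared gradient with both the decrease and the error goes back at least to Polyak [9]. What we contribute is their combination in (1.2); the rates are not new.

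Section 2 fixes the algorithm, including the treatment of a zero residual. Section 3 proves the main theorem, Section 4 derives the bound in terms of the condition number, and Section 5 sums up.

## 2. The Generalized Davidson Algorithm

Throughout, $A$ and $M$ are real symmetric positive definite $n\times n$ matrices, and we exclude the trivial case $A=\lambda_1I$. Norms are Euclidean, and $X\le Y$ means that $Y-X$ is positive semidefinite. To discuss limits we assume exact arithmetic, zero stopping tolerance and no iteration limit. In terms of subspaces, the method is as follows.

ALGORITHM 1. – ***Generalized Davidson with a fixed preconditioner***

Given $x_1\ne0$, set $\mathcal V_1=\operatorname{span}\{x_1\}$. For $k=1,2,\dots$:

1. Let $u_k$ minimize $u^TAu$ over the unit vectors of $\mathcal V_k$.
2. Set $\widehat\lambda_k=u_k^TAu_k$ and $r_k=Au_k-\widehat\lambda_ku_k$.
3. If $r_k\neq0$, set $\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{Mr_k\}$. If $r_k=0$, adjoin any vector outside $\mathcal V_k$ instead, or keep $\mathcal V_k$ if it is already $\mathbb R^n$.

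Minimality gives $r_k\perp\mathcal V_k$. If $r_k\ne0$, then $r_k^TMr_k>0$, so $Mr_k\notin\mathcal V_k$. Hence $\mathcal V_n=\mathbb R^n$.

The second sentence of step 3 is our convention. With zero tolerance, the algorithm in [6] does not exit when $r_k=0$, and it does not specify how the zero vector is to be orthonormalized. The other natural convention is to halt, and we return to it after Theorem 3.1.

Under either convention the unrestarted method is finite, so a purely asymptotic statement says little about it. We therefore prove an estimate for every step, using only the property

$$u_k\in\mathcal V_{k+1},\qquad Mr_k\in\mathcal V_{k+1}. \tag{2.1}$$

By a *GD sequence* we mean the output of steps 1 and 2 on any subspaces satisfying (2.1). This covers Algorithm 1, its halted version (continued as a constant sequence), restarted versions satisfying (2.1), and preconditioned steepest descent.

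## 3. Rate of Convergence with a Fixed Preconditioner

Write $\delta_k=\widehat\lambda_k-\lambda_1$, and let $\varphi_k$ be the angle between $u_k$ and the eigenspace of $\lambda_1$.

**THEOREM 3.1** (cf. [6, Theorem 3.1]). *Let $P$ be the orthogonal projection onto the range of $A-\lambda_1I$, and let $\gamma>0$ be such that*

$$\sigma=\|P-\gamma(A-\lambda_1I)^{1/2}PMP(A-\lambda_1I)^{1/2}\|<1.$$

*(a) In every GD sequence, $\widehat\lambda_k$ converges to an eigenvalue of $A$. The limit is $\lambda_1$ if some $\widehat\lambda_k<\lambda_2$. In particular, it is $\lambda_1$ for Algorithm 1 with any $x_1\ne0$.*

*(b) There is a constant $C$, depending only on $A$ and $\gamma M$, such that every GD sequence satisfies, for all $k$,*

$$\delta_{k+1}\le\bigl(\sigma^2+C\sqrt{\delta_k}\bigr)\delta_k,\qquad \sin^2\varphi_k\le\frac{\delta_k}{\lambda_2-\lambda_1}. \tag{3.1}$$

*Thus, whenever the limit is $\lambda_1$, the eigenvalue error has asymptotic convergence factor at most $\sigma^2$, and $\limsup\varphi_k^{1/k}\le\sigma$.*

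*Proof.* Replacing $M$ by $\gamma M$ does not affect (2.1), so take $\gamma=1$. Define $B$ and $N$ by (1.1), and put $R=B^{1/2}$ and $K=RMR$. Since $RP=PR=R$, we have $\sigma=\|P-K\|$.

The matrix $M^{1/2}BM^{1/2}$ has the same eigenvalues as $K$, and these are at most $1+\sigma<2$. Hence $N$ is positive definite. Also

$$BNB=R(2K-K^2)R=B-R(P-K)^2R\ \ge\ (1-\sigma^2)B. \tag{3.2}$$

Let $v=u_k-Mr_k\in\mathcal V_{k+1}$ and $\omega_k=1-2u_k^TMr_k$, so that $v^Tv=\omega_k+\|Mr_k\|^2$. The minimality of $u_{k+1}$ and the relation $Bu_k=r_k+\delta_ku_k$ give

$$\omega_k\delta_{k+1}\le\delta_{k+1}v^Tv\le v^TBv=\delta_k-2r_k^TM(r_k+\delta_ku_k)+r_k^TMBMr_k.$$

The right side equals $\omega_k\delta_k-r_k^TNr_k$. This proves the descent inequality

$$r_k^TNr_k\le\omega_k(\delta_k-\delta_{k+1}). \tag{3.3}$$

(a) The $\delta_k$ are nonnegative and, by (2.1), nonincreasing. The $\omega_k$ are bounded, so (3.3) forces $r_k\to0$. As $A$ has an eigenvalue within $\|r_k\|$ of $\widehat\lambda_k$, the limit of $\widehat\lambda_k$ is an eigenvalue. It must be $\lambda_1$ if some $\widehat\lambda_k<\lambda_2$. For Algorithm 1 this happens by step $n$, because $\mathcal V_n=\mathbb R^n$.

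(b) Substituting $r_k=Bu_k-\delta_ku_k$ and using (3.2), we get

$$r_k^TNr_k\ge(1-\sigma^2)\delta_k-2\delta_k\,u_k^TNBu_k.$$

Since $0\le\delta_k-\delta_{k+1}\le\delta_k$, inequality (3.3) now gives

$$\delta_{k+1}\le\bigl(\sigma^2+2|u_k^TNBu_k|+2|u_k^TMr_k|\bigr)\delta_k. \tag{3.4}$$

Because $r_k\perp u_k$, we have $\|r_k\|\le\|Bu_k\|\le\|R\|\sqrt{\delta_k}$, and the first bound in (3.1) follows. The second holds because $B\ge(\lambda_2-\lambda_1)P$ and $\sin\varphi_k=\|Pu_k\|$. $\square$

The rest of this section concerns only the halted version and is not used in Section 4. Theorem 3.1 applies to that version, but the run may stop at a higher eigenvalue. In [6], convergence to $\lambda_1$ from almost any start is attributed to [4]. However, the result of [4], as quoted in [6, Section 2], gives only convergence to *some* eigenvalue. For the halted version we do not prove the almost-everywhere assertion for each individual $M$. We prove it for almost every $M$.

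**PROPOSITION 3.2.** *Fix $A$ and a vector $x_1\ne0$ that is not an eigenvector. For almost every symmetric positive definite $M$, the first zero residual of Algorithm 1 occurs at the eigenvalue $\lambda_1$. Consequently, for almost every $M$, the halted method reaches $\lambda_1$ from almost every $x_1$.*

*Proof.* If $r_k\ne0$, then $\widehat\lambda_{k+1}<\widehat\lambda_k$, since otherwise $u_k$ would be a minimizer on $\mathcal V_{k+1}$ and $r_k\perp Mr_k$. It follows that $u_{k+1}$ is unique up to sign, as a plane of minimizers would meet $\mathcal V_k$. So $x_1$ and $M$ determine the subspaces up to the first zero residual.

Fix $1\le k<n$ and an eigenvalue $\mu>\lambda_1$. Let $Z$ be the set of $M$ for which $r_1,\dots,r_k\ne0$, $r_{k+1}=0$ and $\widehat\lambda_{k+1}=\mu$. By the Tarski–Seidenberg theorem, a set defined by polynomial equations, inequalities and quantifiers, as $Z$ is, is semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial, and so has measure zero. For both facts see [2, Chapter 2]. It thus suffices to show that each of the finitely many sets $Z$ has empty interior.

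Let $M\in Z$ and $\mathcal W=\mathcal V_k+\ker(A-\mu I)$. The form $A-\mu I$ is nonnegative on $\mathcal V_k$, hence on $\mathcal W$, so $\mathcal W\ne\mathbb R^n$. Moreover,

$$\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{u_{k+1}\}\subseteq\mathcal W. \tag{3.5}$$

Thus $Mr_1,\dots,Mr_k\in\mathcal W$. Also $r_i^TMr_j=0$ for $i\ne j$, because $r_i\perp\mathcal V_i$ and $Mr_j\in\mathcal V_i$ when $j<i$.

Choose $y\notin\mathcal W$. By adding a combination of $Mr_1,\dots,Mr_k$, arrange that $y^Tr_j=0$ for $j<k$ and $y^Tr_k=1$. For $t>0$, the preconditioner $M+tyy^T$ produces the same $\mathcal V_1,\dots,\mathcal V_k$. It then adjoins $Mr_k+ty\notin\mathcal W$, which violates (3.5). Hence $M+tyy^T\notin Z$, and $M$ is not an interior point of $Z$.

The last assertion follows from Fubini's theorem, since the exceptional pairs $(x_1,M)$ form a semialgebraic, hence measurable, set and the eigenvectors of $A$ form a null set. $\square$

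## 4. Further bounds

We now express the rate through the quantities by which preconditioners for linear systems are usually judged.

**THEOREM 4.1** (cf. [6, Theorem 4.1]). *Suppose that $\|MA\|\le c_1$ and $\|(MA)^{-1}\|\le c_1$, and put $g=1-\lambda_1/\lambda_2$. Then Theorem 3.1 applies with $\gamma=2/(c_1+g/c_1)$, and*

$$\sigma\le q:=\frac{1-g/c_1^2}{1+g/c_1^2}.$$

*In particular, the eigenvector approximations have asymptotic convergence factor at most $q$, for Algorithm 1 and for every GD sequence with limit $\lambda_1$.*

*Proof.* The matrix $A^{1/2}MA^{1/2}$ is similar to $MA$, so its eigenvalues lie in $[1/c_1,c_1]$. Equivalently,

$$c_1^{-1}A^{-1}\le M\le c_1A^{-1}. \tag{4.1}$$

Multiply on both sides by $R=(A-\lambda_1I)^{1/2}$. Since $RA^{-1}R=I-\lambda_1A^{-1}$ lies between $gP$ and $P$, we obtain $(g/c_1)P\le RMR\le c_1P$. Hence $-qP\le P-\gamma RMR\le qP$. $\square$

The constant $C$ can also be chosen independently of the size of the problem.

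**COROLLARY 4.2.** *In Theorem 3.1 one may take $C=5\sqrt{2\gamma\|M\|}$. Under the hypotheses of Theorem 4.1, every GD sequence satisfies, for all $k$,*

$$\delta_{k+1}\le\Bigl(q^2+10\sqrt{\delta_k/\lambda_1}\Bigr)\delta_k. \tag{4.2}$$

*Proof.* Scale again so that $\gamma=1$, and put $\tau=\sqrt{2\|M\|\delta_k}$. We have $N\le2M$ and $BMB=RKR\le2B$, and the identity in (3.2) gives $BNB\le B$. The Cauchy–Schwarz inequality in the inner products of $N$ and $M$ then yields

$$|u_k^TNBu_k|\le\tau,\qquad |u_k^TMr_k|\le|u_k^TMBu_k|+\delta_k\|M\|\le\tau+\tau^2/2.$$

By (3.4), $\delta_{k+1}\le(\sigma^2+5\tau)\delta_k$ when $\tau\le1$. When $\tau>1$, the same bound follows from $\delta_{k+1}\le\delta_k$. This proves the first claim.

For the $\gamma$ and the unscaled $M$ of Theorem 4.1, inequality (4.1) gives $\gamma\|M\|\le(2/c_1)(c_1/\lambda_1)=2/\lambda_1$, and (4.2) follows. $\square$

## 5. Conclusions

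When the residual is measured in the norm of the symmetrized preconditioner, the inequality that proves convergence of GD also gives the convergence factors of [6]. Rescaling $M$ allows $c_1^2=\kappa_2(MA)$, so that

$$q=\frac{\kappa_2(MA)-(1-\lambda_1/\lambda_2)}{\kappa_2(MA)+(1-\lambda_1/\lambda_2)}.$$

By (4.2), once the relative error $\delta_k/\lambda_1$ is at most $(1-q^2)^2/400$, each further step multiplies it by at most $(1+q^2)/2$. Both the threshold and the factor depend only on $\kappa_2(MA)$ and the relative gap, and they hold for any restarting strategy that preserves (2.1). We leave open whether the halted method reaches $\lambda_1$ from almost every start for every preconditioner, rather than for almost every one.

## REFERENCES

[1] M. E. Argentati, A. V. Knyazev, K. Neymeyr, E. E. Ovtchinnikov, and M. Zhou, *Convergence theory for preconditioned eigenvalue solvers in a nutshell*, Found. Comput. Math., 17 (2017), pp. 713–727. arXiv:1412.5005.

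[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] Y. Cai, Z. Bai, J. E. Pask, and N. Sukumar, *Convergence analysis of a locally accelerated preconditioned steepest descent method for Hermitian-definite generalized eigenvalue problems*, J. Comput. Math., 36 (2018), pp. 739–760. arXiv:1605.09109.

[4] M. Crouzeix, B. Philippe, and M. Sadkane, *The Davidson method*, SIAM J. Sci. Comput., 15 (1994), pp. 62–76.

[5] K. Neymeyr, *A geometric convergence theory for the preconditioned steepest descent iteration*, SIAM J. Numer. Anal., 50 (2012), pp. 3188–3207. arXiv:1108.2365.

[6] S. Oliveira, *On the convergence rate of a preconditioned subspace eigensolver*, Computing, 63 (1999), pp. 219–231.

[7] E. Ovtchinnikov, *Convergence estimates for the generalized Davidson method for symmetric eigenvalue problems I: The preconditioning aspect*, SIAM J. Numer. Anal., 41 (2003), pp. 258–271.

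[8] E. E. Ovtchinnikov, *Sharp convergence estimates for the preconditioned steepest descent method for Hermitian eigenvalue problems*, SIAM J. Numer. Anal., 43 (2006), pp. 2668–2689.

[9] B. T. Polyak, *Gradient methods for minimizing functionals*, Zh. Vychisl. Mat. Mat. Fiz., 3 (1963), pp. 643–653. In Russian.

[10] B. A. Samokish, *The steepest descent method for an eigenvalue problem with semi-bounded operators*, Izv. Vyssh. Uchebn. Zaved. Mat., no. 5 (1958), pp. 105–114. In Russian.

[11] J. Xu, *Iterative methods by space decomposition and subspace correction*, SIAM Rev., 34 (1992), pp. 581–613.
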